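# A Superlinear Lower Bound for Exact Triangle Counting on Read-Only Graphs with Small DRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-asymmetric graph algorithms keep an $n$-vertex, $m$-edge graph read-only in non-volatile memory (NVRAM) and hold their mutable state in a small DRAM. Dhulipala et al. showed that many problems can be solved in $O(m)$ work under this discipline. We prove unconditionally that exact triangle counting cannot.

Suppose the graph is stored as uncompressed, sorted adjacency arrays. We show that every bounded-error algorithm that uses $S$ bits of writable memory and computes the parity of the number of triangles makes $\Omega(m\log R/\log\log R)$ reads, whenever $R=\min\{m/S,\,n^2/m\}$ exceeds a constant. The order of the reads and the use of the memory are unrestricted.

For $n^{1+\alpha}\le m\le n^{2-\alpha}$, with $\alpha>0$ fixed, this gives $\Omega(m\log n/\log\log n)$ NVRAM reads with $O(n)$ words of DRAM. In the same range, $O(m)$ additional bits of DRAM reduce the number of reads to $O(m\sqrt{\log n})$. Triangle counting therefore separates the two versions of the Parallel Semi-Asymmetric Model in I/O cost, for algorithms that do not write to NVRAM.

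## 1 Introduction

NVRAM lets one machine hold a graph much larger than its DRAM, but writing to NVRAM is expensive. The Sage system of Dhulipala et al. [9] therefore never writes to it. Its algorithms are analyzed in the *Parallel Semi-Asymmetric Model* (PSAM). The *regular* PSAM has $O(n)$ words of DRAM. The *relaxed* PSAM has $O(n+m/\log n)$ words, which is enough for a *graph filter* with one bit per edge.

Most Sage algorithms take $O(m)$ work in the regular model. Triangle counting is the only one that both uses the filter and takes superlinear work, namely $O(m^{3/2})$. The authors ask which of their filtering algorithms can manage with $O(n)$ words.

Existing lower bounds say little about how far this algorithm can be improved. Streaming bounds fix the order of the reads. External-memory bounds require each triangle to be enumerated from indivisible edges. A PSAM algorithm may read adaptively, store arbitrary sketches, and count triangles without ever exhibiting one. This leaves a basic question:

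> *Can triangles be counted in linear work when the graph is read-only and the DRAM is proportional to the number of vertices?*

We show that they cannot, even if all computation in DRAM is free. Our contributions are as follows. All of them concern uncompressed adjacency arrays, and the lower bounds allow two-sided bounded error.

**(1)** A lower bound of $\Omega(m\log R/\log\log R)$ reads for the parity of the triangle count with $S$ writable bits, when $R=\min\{m/S,n^2/m\}$ is sufficiently large. In particular, if $m=o(n^2)$, then $O(m)$ reads require $\Omega(m)$ bits. To our knowledge, this is the first unconditional superlinear bound for triangle counting with unrestricted random access.

**(2)** A lower bound of $\Omega(m\log n/\log\log n)$ in the regular PSAM without NVRAM writes, for $n^{1+\alpha}\le m\le n^{2-\alpha}$. If writes are allowed at cost $\omega$, with $\log^3 n\le\omega\le n$, the bound is $\Omega(m\log\omega/\log\log\omega)$.

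**(3)** A separation of the two PSAM versions in I/O cost. For the same densities, a standard blocking strategy adapted to read-only input makes $O(m\sqrt{\log n})$ reads in the relaxed model.

We do not show that $m^{3/2}$ work is necessary. No polynomially superlinear bound is known for any explicit decision problem on general branching programs, even with polylogarithmic space [16].

## 2 Preliminaries

**Graph Notation.** Graphs are simple and undirected, and $\Gamma(v)$ is the neighborhood of $v$. The input is in uncompressed compressed-sparse-row (CSR) format: an array of offsets and an array of sorted adjacency lists, with each edge listed at both endpoints. A read returns one entry. Logarithms are base 2, and $H$ is the binary entropy function.

**Branching Programs.** A branching program of length $T$ has $T+1$ layers and one start node. Each node outside the last layer probes the input and has an arc to the next layer for each possible answer. Nodes in the last layer carry an output bit. The *width* is the largest size of a layer.

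**Standard Estimates.** A $p$-element set has at most $(ep/j)^j$ subsets of size at most $j$, for $1\le j\le p$. It has at most $2^{H(\theta)p}$ subsets of size at most $\theta p$, for $\theta\le1/2$.

We also use Lindsey's lemma. If $A$ has rank $\rho$ over $\mathbb F_2$ and $|\psi_1|,|\psi_2|\le1$, then for uniform bit vectors $y,z$,

$$\big|\mathbb E\,\psi_1(z)\psi_2(y)(-1)^{z^{T}Ay}\big|\le 2^{-\rho/2}.$$

Indeed, by Cauchy–Schwarz over $z$, the square of the left side is at most $\Pr[Ay=Ay']=2^{-\rho}$, where $y'$ is an independent copy of $y$.

## 3 The Model

### 3.1 Model Definition

A *read-only algorithm with space $S$* has random access to the CSR arrays and at most $2^S$ internal states. We charge only for reads of the arrays. The algorithm may be nonuniform and may toss coins.

In the PSAM [9], threads share a small-memory (DRAM) and an unbounded large-memory (NVRAM) that holds the graph. Words and addresses have $\Theta(\log n)$ bits. A large-memory write costs $\omega$, and every other access costs 1. The *work* is the total cost. The *I/O cost* counts only large-memory accesses, so it is at most the work. We count the registers and stacks of threads as part of the small-memory.

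### 3.2 Discussion

A regular PSAM algorithm without large-memory writes, run on one processor, is a read-only algorithm with $S=O(n\log n)$. Our bounds therefore hold at every parallel depth. Giving the algorithm sorted lists only strengthens a lower bound. We make no claim about compressed inputs, approximate counting, or triangle detection.

## 4 A Lower Bound for Triangle Counting

Our main result is the following theorem.

**Theorem 4.1.** *There are constants $c_0,R_0>0$ such that the following holds. Let $S\ge1$ and $R=\min\{m/S,n^2/m\}\ge R_0$. Suppose a read-only algorithm with space $S$ outputs the parity of the number of triangles with probability at least $3/5$ on every graph with $n$ vertices and $m$ edges. Then on some such graph its expected number of reads is at least $c_0\,m\log R/\log\log R$.*

**Corollary 4.2.** *Fix $0<\alpha<1/2$, and let $n^{1+\alpha}\le m\le n^{2-\alpha}$. Consider a regular PSAM algorithm that counts triangles exactly with probability at least $2/3$.*

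1. *If it never writes to the large-memory, its worst-case expected I/O cost is $\Omega(m\log n/\log\log n)$.*
2. *If it may write and $\log^3n\le\omega\le n$, its worst-case expected I/O cost is $\Omega(m\log\omega/\log\log\omega)$.*

| Small-memory (words) | Large-memory writes | I/O cost |
|---|---|---|
| $O(n)$ | none | $\Omega(m\log n/\log\log n)$ |
| $O(n)$ | cost $\omega\in[\log^3 n,\,n]$ | $\Omega(m\log\omega/\log\log\omega)$ |
| $O(n+m/\log n)$ | none | $O(m\sqrt{\log n})$ (Section 5) |

*Table 1: Exact triangle counting for $n^{1+\alpha}\le m\le n^{2-\alpha}$.*

**Proof Overview.** The standard approach [1, 5, 6] cuts a computation into short segments and divides them between two players, each of whom misses part of the input. It does not directly apply here. Any two edges of a triangle share a vertex, so one scan of the adjacency lists sees every such pair together. We use three players instead, each missing part of one side of a tripartite graph.

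The missed parts depend on the input, and we must pay for the number of possibilities. Our graphs have two dense sides and one sparse side. Two players miss almost all of a region in their dense side, so what they miss is cheap to describe. The third misses only a small fraction of the sparse side, but each edge there carries enough entropy to pay for its description. A rank argument then shows that the players cannot predict the parity.

### 4.1 The Hard Graphs

**Parameters.** Fix $\eta=2^{-10}$, $C=2^{22}$, and a constant $\gamma\in(0,\eta/4]$ with $H(2\gamma)\le\eta/200$. For a sufficiently large integer $k$, put

$$r=k^8,\qquad b=k^{20k},\qquad q=b^C .$$

For any integer $t\ge q^4$, put

$$s=tq,\qquad N=ts=t^2q=s^2/q .$$

Since $s\ge q^5$, we have

$$q^2\log s\le\sqrt s. \tag{1}$$

In this section, $o(1)$ tends to zero as $k$ grows, uniformly in $t$ and in the program.

**Inputs.** Take disjoint sets $U,V,W$ with $|U|=|V|=s$ and $|W|=t$. Divide each of $U$ and $V$ into $t$ *blocks* of size $q$. An input is a triple $\xi=(X,y,z)$, where:

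- $X$ consists of a perfect matching between each block of $U$ and each block of $V$, so it has $N$ edges;
- $y\in\{0,1\}^{V\times W}$ and $z\in\{0,1\}^{U\times W}$.

We draw $\xi$ uniformly and define

$$\tau(\xi)=\sum_{uv\in X}\ \sum_{w\in W}z_{uw}\,y_{vw}.$$

A *port* is a pair consisting of a vertex of $U\cup V$ and a block on the opposite side. There are $2N$ ports. Each is occupied by one edge of $X$, and each edge occupies two. A *probe* asks for a bit of $y$, a bit of $z$, or the edge at a port.

**Lemma 4.3.** *Each input $\xi$ determines a graph $G_\xi$ with $4s+3t$ vertices, $5N$ edges and $\tau(\xi)$ triangles. Each CSR entry is either independent of $\xi$ or determined by one fixed probe.*

*Proof.* Add a vertex $u'$ for each $u\in U$, a vertex $v'$ for each $v\in V$, and vertices $w',w''$ for each $w\in W$. The edges are those of $X$ and the following:

- $vw$ and $v'w'$ if $y_{vw}=1$, and otherwise $vw'$ and $v'w$;
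- $uw$ and $u'w''$ if $z_{uw}=1$, and otherwise $uw''$ and $u'w$.

The graph is tripartite, and every triangle contains an edge $uv\in X$. The common neighbors of $u$ and $v$ are exactly the $w\in W$ with $z_{uw}=y_{vw}=1$. This gives $\tau(\xi)$ triangles.

Number the vertices so that each vertex and its primed copies are consecutive, and each block together with its copies forms an interval. Every vertex then has exactly one neighbor in each of a fixed family of disjoint intervals, and no other neighbors. Thus the offsets are fixed, and each position in a sorted list corresponds to a fixed interval. One port or one bit determines the neighbor in that interval. ∎

The next four subsections prove the following statement.

**Proposition 4.4.** *A deterministic branching program of length $kN$ and width at most $2^{N/q}$ outputs $\tau(\xi)\bmod2$ with probability at most $1/2+o(1)$.*

### 4.2 Summarizing a Computation

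Fix such a program. Cut it into $r$ consecutive *segments*, each making at most $2kN/r$ probes. A segment *reads* an edge of $X$ if it probes either of its ports.

A vertex $v\in V$ is *heavy* for a segment if the segment probes more than $t/k^2$ of the bits $y_{vw}$. Heavy vertices of $U$ are defined in the same way using $z$. Each segment has at most

$$\frac{2kN/r}{t/k^2}=\frac{2s}{k^5}$$

heavy vertices.

For $F\subseteq[r]$ and $K\subseteq U\cup V$, let $g_\xi(F,K)$ count the edges of $X$ that lie inside $K$ and are read by no segment in $F$. We estimate these counts from a list of $\ell=2q^2s$ *sample ports* on the $U$ side. Let $\hat g_\xi(F,K)$ be $N/\ell$ times the number of list entries whose edge is counted by $g_\xi(F,K)$.

Call $\xi$ *typical* if, for all $F$ and $K$,

$$g_\xi(\emptyset,K)\le\frac{|K|^2}{4q}+|K|^{3/2}\log s, \tag{2}$$

$$|\hat g_\xi(F,K)-g_\xi(F,K)|\le N/q. \tag{3}$$

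**Lemma 4.5.** *For some fixed list of sample ports, an input is typical with probability $1-o(1)$.*

The proof is in Appendix A. Fix such a list. The *summary* of $\xi$ records:

- the node reached at the end of each segment;
- the heavy vertices of each segment;
- for each sample port, its edge and the set of segments that read that edge.

The summary determines the output and all the estimates $\hat g_\xi$. Using $N/q=t^2$ and $t\ge q^4$, the logarithm of the number of summaries is at most

$$rN/q+2rs+\ell(r+\log q)\le (r+1)N/q\le N/b^7. \tag{4}$$

### 4.3 Dividing the Segments Among Three Players

**Lemma 4.6.** *For every typical $\xi$, there is a partition $[r]=F_X\cup F_Y\cup F_Z$ with $|F_Y|+|F_Z|\le2k$ such that $g_\xi(F_X,L)\ge N/b$, where*

$$L=\{v\in V: v\text{ is heavy for no segment of }F_Y\}\ \cup\ \{u\in U: u\text{ is heavy for no segment of }F_Z\}.$$

*Proof.* By (1) and (2), the number of edges whose two endpoints are heavy for a common segment is at most

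$$r\left(\frac{(2s/k^5)^2}{4q}+(2s)^{3/2}\log s\right)\le \frac N{k^2}+\frac{3rN}{q}\le\frac N4 .$$

At most $N/2$ edges are read by more than $2k$ segments. At least $N/4$ edges are of neither kind.

For each of these edges $uv$, form a pair $(F_Y,F_Z)$ from the segments that read it. Put a segment in $F_Y$ if $v$ is not heavy for it. Otherwise $u$ is not heavy for it, and we put it in $F_Z$.

There are at most $(2r+1)^{2k}\le b/4$ possible pairs, so one pair arises from at least $N/b$ edges. Let $F_X$ contain all the other segments. These edges lie inside $L$ and are not read by $F_X$. ∎

The edges just found might be concentrated on a few vertices, which would defeat the rank argument. We remove this concentration by a density argument in the style of Erdős and Simonovits [10].

**Lemma 4.7.** *In the setting of Lemma 4.6, write $g(\cdot)=g_\xi(F_X,\cdot)$. There is a set $K\subseteq L$ for which $\kappa=|K|$ and $a=g(K)$ satisfy*

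$$\kappa\le 4s/b,\qquad 2s\le N/b^7\le a\le 2\kappa t/b. \tag{5}$$

*Moreover, $g(K)-g(K\setminus D)\le a/5$ for every $D\subseteq K$ with $|D|\le\eta\kappa$.*

*Proof.* Among the nonempty subsets of $L$ of size at most $4s/b$, choose $K$ to maximize $g(K)/|K|^{3/2}$.

Split $L$ into $b$ parts of size at most $2s/b$. Some union of two parts contains at least $N/b^3$ counted edges. Together with (2), this gives

$$\frac{\sqrt s}{8qb^{3/2}}=\frac{N/b^3}{(4s/b)^{3/2}}\le\frac a{\kappa^{3/2}}\le\frac{\sqrt\kappa}{4q}+\log s .$$

By (1), $\log s$ is at most half the leftmost expression. Hence $\kappa\ge s/(16b^3)$. The first inequality now gives $a\ge N/(512b^6)\ge N/b^7\ge 2s$. The second gives

$$a/\kappa\le\kappa/(4q)+\sqrt\kappa\log s\le t/b+t/q\le2t/b.$$

This proves (5).

Suppose that a set $D\subseteq K$ of size at most $\eta\kappa$ meets more than $a/5$ of the edges counted by $g(K)$. Split $K\setminus D$ into $1/\eta$ parts of size at most $\lceil\eta\kappa\rceil\le 2\eta\kappa$. For some part, its union with $D$ contains more than $\eta a/5$ counted edges and at most $3\eta\kappa$ vertices. The ratio for this union exceeds that for $K$ by a factor of at least

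$$\frac{\eta/5}{(3\eta)^{3/2}}=\frac{32}{15\sqrt3}>1,$$

a contradiction. ∎

### 4.4 Partitioning the Inputs into Cells

For each summary $\sigma$ attained by a typical input, choose one such input $\xi_\sigma$. Apply Lemmas 4.6 and 4.7 to it. From now on, $F_X,F_Y,F_Z,K,\kappa,a$ depend only on $\sigma$. Put

$$\Lambda=a\log q,\qquad h=\lceil\Lambda/\kappa\rceil .$$

By (5) and $\log q=C\log b$, we have $\Lambda\le h\kappa\le2\Lambda$ and $h\le t/2$.

**Labels.** Consider any input with summary $\sigma$. Let $P$ be the set of ports occupied by the edges inside $K$ that $F_X$ does not read. For $w\in W$, let

$$D_w=\{v\in K\cap V: F_Y\text{ probes }y_{vw}\}\ \cup\ \{u\in K\cap U: F_Z\text{ probes }z_{uw}\}.$$

Define

$$W_Y=\{w:|D_w\cap V|\le\gamma\kappa\},\qquad W_Z=\{w:|D_w\cap U|\le\gamma\kappa\}.$$

The heavy sets are part of $\sigma$, so no vertex of $K\cap V$ is heavy for a segment of $F_Y$. Therefore $\sum_w|D_w\cap V|\le\kappa\cdot2k\cdot t/k^2$, and so $|W\setminus W_Y|\le2t/(\gamma k)\le t/4$. The same holds for $W_Z$. We may thus define $W_*$ to be the first $h$ elements of $W_Y\cap W_Z$.

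The *label* of the input is $\big(P,W_Y,W_Z,(D_w)_{w\in W_*}\big)$. A *cell* is the set of all inputs, typical or not, with a given summary and label. A cell is *admissible* if it contains a typical input. The admissible cells are disjoint and cover all typical inputs, and the output is constant on each of them.

**Lemma 4.8.** *Fix $\sigma$.*

1. *In an admissible cell, $|P|=2a'$ with $|a'-a|\le a/40$.*
2. *In an admissible cell, each $D\subseteq K$ of size at most $\eta\kappa$ has at most $a/2$ ports of $P$ at its vertices.*
3. *There are at most $2^{\eta\Lambda/40}$ admissible cells with summary $\sigma$.*

*Proof.* Let $\xi$ be a typical input in the cell. It has the same estimates as $\xi_\sigma$. By (3), for every set $K'$,

$$|g_\xi(F_X,K')-g_{\xi_\sigma}(F_X,K')|\le2N/q\le a/40 .$$

Taking $K'=K$ proves part 1. Taking also $K'=K\setminus D$ shows that at most $a/5+a/20=a/4$ of the edges on $P$ meet $D$. Each has two ports, which proves part 2.

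By part 1, $|P|\le 3a$, and $3a\le 2N$ by (5). The number of choices for $P$ is therefore at most

$$\left(\frac{2eN}{3a}\right)^{3a}\le b^{24a}=2^{24\Lambda/C}\le2^{\eta\Lambda/100}.$$

There are at most $2^{2t}\le2^a\le2^{\eta\Lambda/200}$ choices for $(W_Y,W_Z)$. There are at most $2^{H(2\gamma)\kappa h}\le2^{\eta\Lambda/100}$ choices for the sets $D_w$ with $w\in W_*$. Multiplying proves part 3. ∎

**Boxes.** Fix an admissible cell. Its *free bits* are the $y_{vw}$ and $z_{uw}$ with $w\in W_*$ and $u,v\in K\setminus D_w$.

Let $\mathcal M$ be the set of ways to pair the ports of $P$ into edges. If $P$ has $a_{IJ}$ ports on each side of the block pair $(I,J)$, then

$$|\mathcal M|=\prod_{I,J}a_{IJ}!\,,\qquad \sum_{I,J}a_{IJ}=a'.$$

Consider the inputs in which every edge of $X$ has both or neither of its ports in $P$. They include the whole cell. Partition them into *boxes* by fixing the edges outside $P$ and all non-free bits. Within a box, an input consists of three independent uniform objects: a pairing $M\in\mathcal M$, the free $y$-bits $\bar y$, and the free $z$-bits $\bar z$.

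**Lemma 4.9.** *On each box, the indicator function of the cell has the form*

$$\phi_X(\bar y,\bar z)\,\phi_Y(M,\bar z)\,\phi_Z(M,\bar y)$$

*for three $\{0,1\}$-valued functions.*

*Proof.* Run each segment separately, from the starting node prescribed by $\sigma$. Call the segment *consistent* if it reaches the prescribed end node, has the prescribed heavy set, and probes a port of exactly those sample edges that $\sigma$ says it reads. If all segments are consistent, their runs concatenate to the actual computation.

An input in the box thus belongs to the cell exactly when the following conditions hold.

- **(X)** The segments of $F_X$ are consistent, probe no port of $P$, and together read every fixed edge inside $K$.
- **(Y)** The sample ports carry the prescribed edges. The segments of $F_Y$ are consistent, and their probes produce the prescribed $W_Y$ and the prescribed sets $D_w\cap V$ for $w\in W_*$.
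- **(Z)** The segments of $F_Z$ are consistent, and their probes produce the prescribed $W_Z$ and the prescribed sets $D_w\cap U$ for $w\in W_*$.

If (X) holds, no run in $F_X$ probes $M$. Changing $M$ leaves these runs unchanged, so (X) still holds. Hence the indicator of (X) does not depend on $M$.

Likewise, (Y) forbids $F_Y$ from probing a free $y$-bit, and its condition on the sample ports involves only $X$. Its indicator therefore does not depend on $\bar y$. The same argument shows that the indicator of (Z) does not depend on $\bar z$. ∎

### 4.5 Bounding the Bias of a Cell

View each $M\in\mathcal M$ as a matrix over $\mathbb F_2$, with rows $K\cap U$ and columns $K\cap V$.

**Lemma 4.10.** *Fix an admissible cell and $M\in\mathcal M$, and draw $M'\in\mathcal M$ uniformly. With probability at least $1-2^{-\Lambda/4}$, the following holds for every $D\subseteq K$ with $|D|\le\eta\kappa/2$: deleting the rows and columns in $D$ from $M+M'$ leaves a matrix of rank greater than $\eta\kappa/4$.*

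*Proof.* Suppose that some $D$ leaves a matrix of rank $\rho\le\eta\kappa/4$. Choose a nonsingular $\rho\times\rho$ submatrix of it, and let $B$ be the set of $2\rho$ vertices indexing that submatrix. A matrix of rank $\rho$ is determined by the full rows and columns through such a submatrix.

The edges of $M'$ at $D\cup B$ give all entries of $M+M'$ in those rows and columns. Together with $D$ and $B$, they therefore determine all of $M'$.

Since $|D\cup B|\le\eta\kappa$, Lemma 4.8 shows that at most $a/2$ ports of $P$ belong to $D\cup B$. Each has at most $q$ possible partners. As $\kappa\le a$, the number of bad $M'$ is at most

$$3^\kappa q^{a/2}\le q^{5a/8}.$$

On the other hand, $j!\ge(j/e)^j$ and convexity of $x\log x$ over the $t^2$ block pairs give

$$|\mathcal M|\ge\left(\frac{a'}{et^2}\right)^{a'}\ge\left(\frac q{b^8}\right)^{a'}\ge q^{0.9\cdot 39a/40}\ge q^{7a/8}.$$

The failure probability is at most $q^{-a/4}=2^{-\Lambda/4}$. ∎

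**Lemma 4.11.** *Every admissible cell $\mathcal C$ satisfies $\big|\mathbb E[(-1)^{\tau}\mathbf 1_{\mathcal C}]\big|\le2^{-\eta\Lambda/20}$.*

*Proof.* The boxes are disjoint and cover $\mathcal C$, so it suffices to bound the conditional expectation $\delta$ on each box. By Lemma 4.9 and Cauchy–Schwarz,

$$
\begin{aligned}
\delta^2&\le\mathbb E_{\bar y,\bar z}\Big(\mathbb E_M(-1)^{\tau(M,\bar y,\bar z)}\phi_Y(M,\bar z)\phi_Z(M,\bar y)\Big)^2\\
&=\mathbb E_{M,M'}\,\mathbb E_{\bar y,\bar z}\,(-1)^{\tau(M,\bar y,\bar z)+\tau(M',\bar y,\bar z)}\,\psi_1(\bar z)\,\psi_2(\bar y),
\end{aligned}
$$

where $\psi_1=\phi_Y(M,\cdot)\phi_Y(M',\cdot)$ and $\psi_2=\phi_Z(M,\cdot)\phi_Z(M',\cdot)$.

Fix $M$ and $M'$. Modulo 2, the fixed edges cancel and the exponent is

$$\sum_{w\in W}\ \sum_{u,v}z_{uw}\,(M+M')_{uv}\,y_{vw}.$$

Terms containing at most one free bit can be absorbed into $\psi_1$ and $\psi_2$ as signs. What remains is a block-diagonal bilinear form in $(\bar z,\bar y)$. It has one block for each $w\in W_*$, namely $M+M'$ with the rows and columns in $D_w$ deleted.

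We have $|D_w|\le2\gamma\kappa\le\eta\kappa/2$. By Lemma 4.10, except with probability $2^{-\Lambda/4}$, the form has rank at least $h\eta\kappa/4\ge\eta\Lambda/4$. Lindsey's lemma gives

$$\delta^2\le2^{-\Lambda/4}+2^{-\eta\Lambda/8}\le2^{-\eta\Lambda/10}. \qquad ∎$$

*Proof of Proposition 4.4.* Let $f(\xi)$ be the program's output. It is constant on cells. By Lemmas 4.8 and 4.11, the admissible cells with any one summary contribute at most

$$2^{\eta\Lambda/40}\cdot2^{-\eta\Lambda/20}=2^{-\eta\Lambda/40}\le2^{-2a}\le2^{-2N/b^7}$$

in absolute value to $\mathbb E(-1)^{f+\tau}$. By (4), all admissible cells together contribute at most $2^{-N/b^7}$.

The remaining inputs are atypical and have total probability $o(1)$. Hence

$$\Pr[f\equiv\tau \pmod 2]=\tfrac12+\tfrac12\,\mathbb E(-1)^{f+\tau}\le\tfrac12+o(1). \qquad ∎$$

### 4.6 Bounds in the PSAM

*Proof of Theorem 4.1.* Choose the largest $k$ for which $q^{10}\le R$. Since $\log q=20Ck\log k$, we have $k=\Theta(\log R/\log\log R)$. Taking $R_0$ large makes $k$ as large as needed.

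Put $t=\lfloor\sqrt{m/(5q)}\rfloor$. From $m\ge R\ge q^{10}$ and the definition of $R$, we obtain

$$t\ge q^4,\qquad m/6\le N\le m/5,\qquad S+1\le N/q,\qquad s\le n\sqrt{q/R}\le n/14.$$

Thus $G_\xi$ has at most $n/2$ vertices and at most $m$ edges. Place a fixed bipartite graph with $m-5N\le n^2/R$ edges on the remaining vertices. The result has exactly $n$ vertices, $m$ edges and $\tau(\xi)$ triangles.

Suppose the algorithm makes at most $kN/20$ expected reads on each such graph. Stop it after $kN$ reads. By Markov's inequality, it still succeeds with probability at least $3/5-1/20=0.55$.

Give the algorithm a separate random tape for each interval between reads, including the initial and final intervals. Fix these tapes so that it succeeds on at least a $0.55$ fraction of the inputs $\xi$.

Its possible states just before the $j$th read now form the $j$th layer of a deterministic branching program. Two extra nodes per layer hold the output after halting. By Lemma 4.3, each read is simulated by one probe, with dummy probes for fixed entries and for steps after halting. The program has length $kN$ and width at most $2^S+2\le2^{N/q}$, contradicting Proposition 4.4.

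The expected number of reads therefore exceeds $kN/20\ge km/120$ on some graph. ∎

*Proof of Corollary 4.2.* Without writes, $S=O(n\log n)$, so $R\ge n^{\alpha/2}$ for large $n$. This proves part 1.

For part 2, we may assume that the expected I/O cost is at most $m\log n$ on every input, since otherwise we are done. Abort the algorithm if it attempts more than $20m\log n/\omega$ large-memory writes. It still succeeds with probability at least $2/3-1/20>3/5$.

Keep the writes in a table of addresses and values instead of performing them. This gives a read-only algorithm that makes no more input reads and has space

$$S=O\big(n\log n+m\log^2n/\omega\big).$$

Since $\omega/\log^2n\ge\omega^{1/3}$ and $n\ge\omega$, we have $R=\Omega(\omega^{\alpha/2})$. Theorem 4.1 completes the proof. ∎

## 5 Triangle Counting in the Relaxed PSAM

We adapt the blocking strategy of external-memory triangle enumeration [12, 15]. Because the lists are sorted, blocks can be located without rearranging the graph.

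**Algorithm.** Let $1\le c\le m/n$ be an integer. Write $\mathrm{vol}(I)$ for the degree sum of a vertex set $I$, and regard each edge as two arcs.

Cut the vertex IDs greedily into intervals $I$, closing an interval when its volume reaches $2m/c$. There are $O(c)$ intervals, each of volume at most $2m/c+n\le3m/c$.

Process these intervals one at a time. For each $I$, scan its lists to count the arcs from $I$ to each vertex. Cut the IDs again into intervals $J$, closing an interval when it receives at least $2m/c^2$ arcs from $I$. There are $O(c)$ such intervals, and each receives at most $2m/c^2+n$ arcs.

For each $J$ in turn, load the arcs from $I$ to $J$ into small-memory. Then, for each vertex $w$, find $\Gamma(w)\cap I$ and $\Gamma(w)\cap J$ by binary search, read them, and count the stored arcs from the first set to the second. Every ordered triangle is counted once, so the answer is the total divided by 6.

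**Efficiency in the PSAM.** The algorithm uses $O(n+m/c^2)$ words. A pair $(I,J)$ costs $O(\mathrm{vol}(I)+\mathrm{vol}(J)+n\log n)$ reads. For each fixed $I$, these costs sum to $O(m+cn\log n)$. The total is $O(cm+c^2n\log n)$. Taking $c=\lceil\sqrt{\log n}\,\rceil$ gives the following result.

**Theorem 5.1.** *If $m\ge n\log^2n$, then triangles in a sorted CSR graph can be counted deterministically in the relaxed PSAM with $O(m\sqrt{\log n})$ large-memory reads and no large-memory writes.*

Under the assumptions of Corollary 4.2(1), the optimal I/O costs of the two models therefore differ by a factor of $\Omega(\sqrt{\log n}/\log\log n)$. This separation concerns I/O cost only. Theorem 5.1 does not bound the work done in small-memory, and $O(m^{3/2})$ sequential work is already possible with $O(n)$ extra words [14].

## 6 Related Work

Pagh and Silvestri [15], and independently Hu, Tao and Chung [12], prove polynomial I/O lower bounds for triangle enumeration. They treat edges as indivisible and require the three edges of each triangle to be in memory together. Babai, Hajnal, Szemerédi and Turán [3] prove that triangle parity needs size $2^{\Omega(n^2)}$ on read-once branching programs over the adjacency matrix. Kallaugher et al. [13] connect triangle counting in adjacency-list streams to multiparty communication. None of these results covers counting with unrestricted adaptive rereading.

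The closest techniques are the time–space lower bounds of Beame, Jayram and Saks [5], Ajtai [1, 2], and Beame, Saks, Sun and Vee [6]. They treat problems such as quadratic forms and element distinctness. We take from this work the division into segments and the use of large alphabets to pay for input-dependent sets of unread variables. Beame and Vee [7] extended the approach to the multiparty model of Chandra, Furst and Lipton [8], obtaining larger bounds for other functions over large domains. The Cauchy–Schwarz step in Lemma 4.11 is the method of Babai, Nisan and Szegedy [4].

The ingredients specific to our proof are the graph with one sparse and two dense sides, the assignment of segments by their heavy vertices, and the rank bound for re-paired ports. The sampled summary makes the cells disjoint, which is what permits constant two-sided error.

## 7 Conclusion

For $n^{1+\alpha}\le m\le n^{2-\alpha}$, exact triangle counting on read-only, uncompressed CSR graphs requires superlinear work with $O(n)$ words of DRAM. The extra memory allotted to Sage's graph filter provably reduces the number of NVRAM reads required.

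Our theorem gives no superlinear bound when $m=\Theta(n^2)$ or in the relaxed model. It would be interesting to decide whether $O(m)$ reads require $\Omega(m)$ words rather than bits, and whether a similar bound holds for triangle detection.

## Appendix A: Typical Inputs

We prove Lemma 4.5 using Hoeffding's inequality [11]. If independent variables lie in intervals of lengths $d_i$, their sum exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/\sum_i d_i^2)$. The same bound holds for the lower tail.

**Condition (2).** Fix a set $K$ of size $j\ge1$. For blocks $I\subseteq U$ and $J\subseteq V$, put $p_{IJ}=|K\cap I|\,|K\cap J|$. The number of edges between $K\cap I$ and $K\cap J$ has mean $p_{IJ}/q$ and lies in $[0,\sqrt{p_{IJ}}\,]$.

These counts are independent, and $\sum p_{IJ}\le j^2/4$. So (2) fails for $K$ with probability at most $\exp(-8j\log^2s)$. A union bound over all sets gives total failure probability at most

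$$\sum_{j\ge1}(2s)^j\exp(-8j\log^2s)=o(1).$$

**Condition (3).** Fix an input, and choose the $\ell$ sample ports independently and uniformly from the $N$ ports on the $U$ side. Each sample selects a uniform edge of $X$. For fixed $F$ and $K$, condition (3) fails with probability at most

$$2\exp(-2\ell/q^2)=2e^{-4s}.$$

There are $2^{r+2s}\le2^{3s}$ pairs $(F,K)$, so the total failure probability is $o(1)$. This holds for every input. By averaging, some fixed sample list violates (3) on only an $o(1)$ fraction of the inputs. ∎
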